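# Global Convergence and Subspace Recovery for Wasserstein Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the eigensolver-based algorithms for Wasserstein Discriminant Analysis (WDA) compute when the regularization parameter $\lambda$ is large. The trace ratio iteration does not maximize the WDA objective. Asymptotically, it performs gradient ascent on the between-class squared Wasserstein distance divided by the within-class entropy power. We then consider nonparametric classes hidden in Gaussian noise. With one discriminative direction, under a generic moment condition, the ratio trace algorithm WDA-eig converges linearly to that direction from every non-orthogonal start. Neither the rate nor the required $\lambda$ depends on the dimension. With any fixed number of discriminative directions, the trace ratio iteration recovers all of them from a random start, using polynomially many samples and iterations. The ratio trace iteration can fail in this case: with two directions, the true subspace can be unstable for all large $\lambda$. The proofs rest on an exact identity between entropic transport plans and score functions.

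## 1 Introduction

Wasserstein Discriminant Analysis [10] looks for a projection $P$ under which it is expensive to transport one class onto another and cheap to transport a class onto itself. It replaces the scatter matrices of Fisher Discriminant Analysis (FDA) by matrices $C_b(P)$ and $C_w(P)$, in which pairs of points are weighted by entropic transport plans. At $\lambda=0$ the method reduces to FDA. Larger $\lambda$ is meant to reveal classes that differ in shape rather than in mean.

Two self-consistent field (SCF) iterations have been proposed for WDA. Each freezes the transport plans, solves the resulting matrix problem, and repeats. Liu, Cai, Chen and Li [15] solve a ratio trace problem at each step (**WDA-eig**). They prove linear convergence when $C_b$ and $C_w$ vary slowly with $P$, which covers small perturbations of FDA. Their experiments suggest much more: at larger $\lambda$ the iteration finds the discriminative subspace from random starts and tolerates wrong labels. Roh, Bai and Li [21] solve a trace ratio problem at each step (**WDA-nepv**) and analyze its convergence on a fixed data set. They point out that the relation between the limit of WDA-eig and the ratio trace objective is unknown. To our knowledge, neither iteration has been shown to find a discriminative subspace that FDA misses.

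General SCF theory does not fill this gap. It is perturbative [6] or local [3], or it requires a monotone structure [4]. Work on projection robust Wasserstein distances [20] and Wasserstein projection pursuit gives statistical guarantees for global maximizers [17, 18] and algorithmic guarantees for stationary points [14]. In this paper we follow the SCF iterates themselves.

Our main tool is an identity that holds for every $\lambda$. If $K$ is the conditional expectation operator of an entropic plan, $s$ is the position and $\psi$ is the negative score, then $K\psi=2\lambda(1-K^2)s$. It is known that self-transport approximates the score as $\lambda\to\infty$ [22, 16, 1], and the operator $1-K^2$ appears in the geometry of Sinkhorn divergences [13]. We need the exact form, for unequal marginals as well, because near a random start the signal is far smaller than the error of an asymptotic expansion.

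We obtain three kinds of results. Theorem 1 identifies the objective that the iteration ascends, with no structural model for the data. Theorems 2 and 3 and Corollary 1 prove recovery of a discriminative subspace hidden in Gaussian noise. Theorem 4 shows that the ratio trace and trace ratio formulations are not interchangeable.

Our noise model is a supervised form of non-Gaussian component analysis [5]. Purpose-built polynomial-time algorithms exist for that problem [23, 11], and entropy is a classical projection index [12, 11]. We do not improve the sample complexity of those algorithms. Our results concern the two WDA iterations, without modification.

**Notations.** We write $\|\cdot\|$ for the spectral, Euclidean or $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudo-inverse. $\mathbb O^{d\times p}$ is the set of $d\times p$ matrices with orthonormal columns, where $p<d$. We identify such a matrix $P$ with its span, and $P_\perp$ completes it to an orthogonal matrix. Throughout, $\tau=2\lambda$. The letter $\kappa$ denotes a large constant that may change between occurrences. Neither $\kappa$ nor the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $d$, $\lambda$ or $P$.

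## 2 Methodology

### 2.1 Background

Let $\mu_1,\dots,\mu_{N_c}$ be class distributions on $\mathbb R^d$, with $N_c\ge2$. For $P\in\mathbb O^{d\times p}$, let $\pi^{c,c'}(P)$ be the unique coupling of $\mu_c$ and $\mu_{c'}$ that minimizes
$$\lambda\,\mathbb E_\pi\|P^T(X-X')\|^2+\mathrm{KL}(\pi\,|\,\mu_c\otimes\mu_{c'}).\tag{1}$$
Let $C^{c,c'}(P)=\mathbb E(X-X')(X-X')^T$ under this coupling. Then $C_b(P)$ is the average of $C^{c,c'}(P)$ over $c\ne c'$, and $C_w(P)$ is the average of $C^{c,c}(P)$. For empirical measures these are the matrices of [10, 15, 21], up to constant factors that do not affect the iterates.

With $B=P^TC_b(P)P$ and $W=P^TC_w(P)P$, the trace ratio and ratio trace objectives are
$$\operatorname{tr}B/\operatorname{tr}W\qquad\text{and}\qquad\operatorname{tr}(BW^{-1}).\tag{2}$$

### 2.2 The Two Eigensolver-based Iterations

**Algorithm 1** SCF iterations for WDA

```
Input: class distributions, λ, initial subspace P_0
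for t = 0, 1, 2, ... do
    Solve (1) at P_t for all pairs of classes and form C_b(P_t), C_w(P_t)
    WDA-eig:  P_{t+1} = orthonormal basis of the top p generalized
              eigenvectors of (C_b(P_t), C_w(P_t))
    WDA-nepv: P_{t+1} = an orthonormal maximizer P of
              tr(P^T C_b(P_t) P) / tr(P^T C_w(P_t) P)
end for
```

The two iterations coincide when $p=1$. We assume that the subproblems are solved exactly.

## 3 Analysis

We first treat general class distributions and then the hidden subspace model. The proofs are in Sections 6–10.

### 3.1 The Implicit Objective

**Definitions.** Let $c$ be a uniformly random class, let $X\sim\mu_c$, and let $\Psi=-\nabla\log\mu_c(X)$. Let $b(P)$ be the squared 2-Wasserstein distance between two projected classes, averaged over pairs of distinct classes. Let $h(P)$ be the differential entropy of a projected class, averaged over classes. Put
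$$\Phi(P)=\frac p2\log b(P)-h(P),\qquad \Sigma(P)=\mathbb E\operatorname{Cov}(X\mid c,P^TX).$$
Thus $e^{2\Phi/p}=b/e^{2h/p}$ is Fisher's ratio, with the Wasserstein distance in place of the distance between means and the entropy power in place of the variance. Gradients are taken on the Grassmann manifold.

**A1:** Each $\mu_c$ is subgaussian and has a weakly differentiable density. Moreover, $\mathbb EXX^T\preceq I$ and $\mathbb E\Psi\Psi^T\preceq JI$ for some finite $J$.

The bound on $\mathbb EXX^T$ only fixes the scale. It forces $J\ge1$.

**Theorem 1. (Implicit Objective)** *Assume A1. The function $\Phi$ is continuously differentiable on $\{b>0\}$. As $\lambda\to\infty$, uniformly on compact subsets of $\{b>0\}$, one step of WDA-nepv maps $P$ to the span of*
$$P+\frac1{4\lambda}\,\Sigma(P)^+\nabla\Phi(P)+o(1/\lambda).$$
*Fix $\epsilon>0$ and $P_0$ with $b(P_0)>0$. For all large $\lambda$, the value $\Phi(P_t)$ increases until $\|\nabla\Phi(P_t)\|_F\le\epsilon$. This happens within $8\lambda(\max\Phi-\Phi(P_0))/\epsilon^2$ steps.*

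The proof also shows that both objectives in (2), divided by $\lambda$, converge uniformly to multiples of $b$. The objectives therefore forget the within-class structure, whereas the iteration retains it through $h$. Section 4.1 shows that the difference matters.

### 3.2 Recovery of the Discriminative Subspace

**A2:** $\mathbb EXX^T=I$, and there is $V\in\mathbb O^{d\times r}$ such that, in every class, $V_\perp^TX$ is standard Gaussian and independent of the signal $S=V^TX$.

Suppose that, in some linear coordinates, the data consist of a signal and independent Gaussian noise whose law does not depend on the class. Then A2 holds after centering and whitening. Define $\chi_c(\omega)=e^{\|\omega\|^2/2}\,\mathbb E_ce^{i\omega^TS}$.

**A3:** The Taylor polynomials of degree $k$ of the functions $\chi_c$ at $0$ are not all equal. For every $v\neq0$ in $\mathbb R^r$, some $\partial_v\chi_c$ has a nonzero Taylor polynomial of degree $k-1$.

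A3 holds for some $k$ whenever the classes are not all equal and $V$ is a minimal subspace satisfying A2. Indeed, the $\chi_c$ are entire, and $\partial_v\chi_c\equiv0$ for all $c$ says exactly that $v$ is one more direction of independent Gaussian noise. The vectors $v$ that fail the condition at order $k$ form a decreasing chain of subspaces, which must therefore reach $\{0\}$.

For $r=1$ we use the following condition, which implies A3.

**A4:** In every class, $S$ has the moments of $N(0,1)$ up to order $k-1$. The $k$th moments of the classes are not all equal.

In other words, the first non-Gaussian moment is not shared by all classes. This holds if the means differ, if the variances differ, or if some but not all classes are standard Gaussian.

In the next three results, constants depend only on $p$ and the class laws of $S$.

**Theorem 2. (Global Convergence of WDA-eig)** *Let $r=p=1$ and assume A1, A2 and A4. Let $\theta_t$ be the angle between $P_t$ and $V$. There is $\kappa$ such that, for every $\lambda\ge\kappa$, every $d$, and every $P_0$ not orthogonal to $V$,*
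$$\tan\theta_t\le\Big(1-\frac1{\kappa\lambda}\Big)^t\tan\theta_0 .$$

From a random start, $O(\lambda\log(d/\epsilon))$ iterations give error $\epsilon$, however many moments the classes share. The order of the rate in $\lambda$ cannot be improved, since by Theorem 1 the steps near $V$ have length $O(1/\lambda)$. This agrees with the slowdown at large $\lambda$ observed in [15].

For $p\ge r$, let $\Theta(V,P)$ be the diagonal matrix of the $r$ canonical angles between $V$ and $P$. It vanishes exactly when $P$ contains $V$.

**Theorem 3. (Recovery by the Trace Ratio Iteration)** *Let $r\le p$ and assume A1–A3. There is $\kappa$ with the following property. If $0<\alpha\le1/2$, $\det\cos\Theta(V,P_0)\ge\alpha$ and $\lambda\ge\kappa\alpha^{-4k}$, then WDA-nepv converges to a subspace containing $V$, and*
$$\|\sin\Theta(V,P_t)\|_F^2\le2\log(1/\alpha)\Big(1-\frac{\alpha^{2k}}{\kappa\lambda}\Big)^t .$$

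Almost every start satisfies the hypothesis for some $\alpha$, and only an upper bound on $r$ needs to be known. The limit retains all the information that $X$ carries about the class.

**Corollary 1. (Finite Samples)** *Run the iteration on $n$ independent samples from each class, from a uniformly random $P_0$, and let $0<\epsilon\le1/2$. With probability at least $0.99$, we have $\|\sin\Theta(V,P_t)\|_F\le\epsilon$ for all $t\ge t_0$ in each of the following cases.*

*(a) The setting of Theorem 2, with $\lambda\ge\kappa$, $n\ge\kappa d(\lambda^9d^{2k+2}/\epsilon^4)^7$ and $t_0=\kappa\lambda\log(d/\epsilon)$.*

*(b) The setting of Theorem 3, with $\lambda\ge\kappa d^{2kr}$, $n\ge\kappa d(\lambda^7/\epsilon^4)^{p+6}$ and $t_0=\kappa\lambda d^{kr}\log(d/\epsilon)$.*

The same sample is used in every iteration. We have not optimized the exponents. Statistical query lower bounds for hidden direction problems [8] indicate that the exponent of $d$ must grow with $k$.

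These results lie outside the range of the convergence theorems of [15], which require the Lipschitz constant of $C_w$ to be smaller than the Crawford number of the pair. Let $x\perp V$ be a unit vector. Our formulas (5) and (7) give $x^TC_bx=x^TC_wx\le1/\tau$ when $P$ contains $x$, while Lemma 2 gives $x^TC_wx\ge2/J$ when $P\perp x$. So the Crawford number tends to zero as $\lambda$ grows, and the Lipschitz constant does not.

### 3.3 Instability of the Ratio Trace Iteration

Theorem 3 has no counterpart for WDA-eig, even locally.

**Theorem 4. (Instability of WDA-eig)** *For every $d\ge4$ there are two classes satisfying A1–A3 with $r=2$ such that the following holds for $p=2$ and all large $\lambda$. The subspace $V$ is a fixed point of WDA-eig with a positive eigenvalue gap. However, $V$ has a neighborhood that the iteration leaves from every $P_0$ in it with $P_0\cap V=\{0\}$, and hence from almost every $P_0$ in it.*

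## 4 Examples

### 4.1 Gaussian Classes

Take $p=1$ and classes $N(\pm\delta,\Sigma_0)$ with $\delta\ne0$, scaled to satisfy A1. The between-class plan is a translate of the within-class plan, so $C_b=C_w+4\delta\delta^T$ and the next iterate is proportional to $C_w(P)^{-1}\delta$. Since Gaussian regression is linear, $C_w(P)P$ is a positive multiple of $\Sigma_0P$. For every $\lambda$, the only fixed point is therefore the Bayes direction $\Sigma_0^{-1}\delta$.

In contrast, $b(P)=4(P^T\delta)^2$, so the maximizers of (2) tend to the direction of $\delta$ as $\lambda\to\infty$. This answers the question in [21] negatively. The self-consistent solution need not maximize either objective, and here it is the statistically correct answer.

### 4.2 Noisy Labels

Suppose that labels are corrupted, so that $\mu_c$ is replaced by $\sum_{c'}T_{cc'}\mu_{c'}$ for an invertible doubly stochastic matrix $T$. A1 is preserved because Fisher information is convex, and A2 is preserved with the same $V$. A3 and A4 are preserved with the same $k$, because the $\chi_c$ are transformed by $T$.

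All our recovery results therefore still hold, with different constants. In particular, uniform label noise at any rate below $1-1/N_c$ causes no bias in the recovered subspace. This gives a theoretical counterpart to the robustness observed in [15].

## 5 Conclusion

At large $\lambda$, the trace ratio SCF iteration for WDA ascends a ratio of Wasserstein distance to entropy power, and it recovers a discriminative subspace hidden in Gaussian noise. The ratio trace iteration does so for one direction and can fail for two.

Some questions remain open. Theorem 3 needs a value of $\lambda$ that grows as the start gets worse, and we do not know whether a fixed $\lambda$ suffices, as it does in Theorem 2. We also do not treat intermediate $\lambda$ or recovery under non-Gaussian noise.

## 6 Proof of Theorem 1. (Implicit Objective)

**Definitions.** Fix $P$ and write $s=P^TX$ and $s'=P^TX'$. By the structure theorem for entropic transport [19], the density of $\pi^{c,c'}$ with respect to $\mu_c\otimes\mu_{c'}$ has the form
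$$\Gamma(s,s')=f(s)g(s')e^{\tau s^Ts'},\tag{3}$$
where $\log f$ and $\log g$ are integrable.

Draw an ordered pair $\ell=(c,c')$ of distinct classes uniformly, and draw $X\sim\mu_c$. We give $(\ell,X)$ a partner $(\ell',X')$ in two ways.

- Under $\mathbb E_b$, we take $\ell'=(c',c)$ and $(X,X')\sim\pi^{c,c'}$.
- Under $\mathbb E_w$, we take $\ell'=\ell$ and $(X,X')\sim\pi^{c,c}$.

Both pairs are exchangeable. For $\bullet\in\{b,w\}$, the operator $K_\bullet F=\mathbb E_\bullet[F(\ell',s')\mid\ell,s]$ is therefore a self-adjoint contraction on square integrable functions of $(\ell,s)$. It acts coordinatewise on vector-valued functions, for which we write $\langle F,G\rangle=\mathbb E\,FG^T$.

Let $m=\mathbb E[X\mid c,s]$ and $\psi=\mathbb E[P^T\Psi\mid c,s]$. Within each class, integration by parts with a cutoff gives $\mathbb E_c[\psi\varphi(s)]=\mathbb E_c\nabla\varphi(s)$ whenever $\varphi\in C^1\cap L^2$ and $\nabla\varphi\in L^1$. In particular $\langle\psi,s\rangle=I$. Also $\langle\psi,\psi\rangle\preceq JI$.

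By (3), given $(\ell,s,s')$ the points $X$ and $X'$ are independent, and each has its class law conditioned on its own projection. Hence
$$C_\bullet=2\Sigma+2\langle m,(1-K_\bullet)m\rangle,\qquad C_\bullet P=2\langle m,(1-K_\bullet)s\rangle.\tag{4}$$

We use three lemmas. The first is the score identity.

**Lemma 1.** *Under A1, $K_\bullet\psi=\tau(1-K_\bullet^2)s$ for $\bullet\in\{b,w\}$. Moreover, $K_w\succeq0$.*

*Proof.* Let $q$ and $q'$ be the laws of $s$ and $s'$ given $\ell$. The marginal constraints give $1/g(s')=\int f(s)e^{\tau s^Ts'}dq(s)$, and symmetrically for $f$. We use these formulas to define $f$ and $g$ everywhere. By Jensen's inequality they grow at most exponentially. Since $q$ and $q'$ are subgaussian, $f$ and $g$ are positive and smooth, and
$$\nabla_{s'}\Gamma=\tau\big(s-(K_\bullet s)(\ell',s')\big)\Gamma .$$
For fixed $s$, we have $\Gamma(s,\cdot)\in L^2(q')$, and its gradient is in $L^1(q')$. Integration by parts in $s'$ gives the identity.

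For self-transport, uniqueness allows us to take $f=g$. Then $K_w\succeq0$ because $e^{\tau s^Ts'}$ is a positive semidefinite kernel. □

**Lemma 2.** *Assume A1 and let $y=2\tau(1-K_w)s$.*

*(a) $(1-J/(4\tau))I\preceq\tau W\preceq I$.*

*(b) $\tau C_wP=\langle m,y\rangle$ has norm at most $\sqrt J$. For every $F$, we have $\|\langle F,\psi-y\rangle\|\le\sqrt J\,\|(1-K_w)F\|$. If $F$ is 1-Lipschitz in $s$, then $\|(1-K_w)F\|\le\sqrt{p/\tau}$.*

*(c) $0\preceq C_\bullet\preceq4I$, and $a^TC_wa\ge2a^T\Sigma a\ge2/J$ for unit vectors $a\perp P$.*

*(d) If $p=1$, then $\langle\psi,(1-K_b)s\rangle\le J/\tau$.*

*Proof.* Write $K=K_w$, so that $0\preceq K\preceq1$. Lemma 1 gives
$$y=2K(1+K)^{-1}\psi,\qquad\psi-y=(1-K)(1+K)^{-1}\psi .$$
Therefore
$$I-\tau W=\langle s,\psi-y\rangle=\tau^{-1}\langle\psi,K(1+K)^{-2}\psi\rangle,$$
which proves (a). The same formulas give $\langle y,y\rangle\preceq JI$ and the first two claims of (b). The third follows from $\|(1-K)F\|^2\le\mathbb E_w\|s-s'\|^2=\operatorname{tr}W$.

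The upper bound in (c) follows from $\mathbb EXX^T\preceq I$. For $a\perp P$, integration by parts shows that $a^T\Psi$ is orthogonal to all functions of $(c,s)$. Thus $1=\mathbb E[a^T\Psi\,a^T(X-m)]\le(J\,a^T\Sigma a)^{1/2}$.

For (d), put $v=\psi-\tau(1-K_b)s$. Lemma 1 gives $(1+K_b)v=\psi$, so $\langle\psi,v\rangle\ge0$. □

The third lemma describes one trace ratio step. We state it for general matrices so that it also applies to samples.

**Lemma 3.** *Let $C_b,C_w$ be positive semidefinite with norm at most $5$. Suppose that*
$$\tau P^TC_wP\succeq\tfrac12I,\qquad\tau\|C_wP\|\le2\sqrt J,\qquad E:=P_\perp^TC_wP_\perp\succeq I/J.$$
*Let $\rho=\operatorname{tr}(P^TC_bP)/\operatorname{tr}(P^TC_wP)$ and $G=P_\perp^T(C_b-\rho C_w)P$. Then $\rho\le10\tau$ and $\|G\|\lesssim1$. If $\tau\ge\kappa$, then $C_w\succeq I/(4\tau)$. If also $\rho\ge\kappa$, then every maximizer of the trace ratio spans $P+P_\perp Z$ for some*
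$$Z=(\rho E)^{-1}G+O(\|G\|/\rho^2).$$
*The constants depend only on $p$ and $J$.*

*Proof.* The bound on $\rho$ is immediate. For a vector $Px+P_\perp z$, the cross term in the quadratic form of $C_w$ is at most $\|x\|^2/(4\tau)+16J\|z\|^2/\tau$ in absolute value. This gives $C_w\succeq I/(4\tau)$ for large $\tau$.

Let $D=C_b-\rho C_w$. Then $\|DP\|\lesssim1$. Since $\|C_bP\|_F^2\le5\operatorname{tr}(P^TC_bP)\lesssim\rho/\tau$, we also have $\|G\|^2\lesssim\rho/\tau$.

Let $P_+=PY_1+P_\perp Y_2$ be a maximizer, with value $\rho_*\ge\rho$. Because $\operatorname{tr}(P^TDP)=0$,
$$\operatorname{tr}(Y_1^TP^TDPY_1)=-\operatorname{tr}\big(P^TDP(I-Y_1Y_1^T)\big)\le\|DP\|\,\|Y_2\|_F^2.$$
Also $P_\perp^TDP_\perp\preceq(5-\rho/J)I$. For large $\rho$ it follows that
$$0\le\frac{\rho_*-\rho}{4\tau}\le\operatorname{tr}(P_+^TDP_+)\le2\|G\|_F\|Y_2\|_F-\frac\rho{2J}\|Y_2\|_F^2 .$$
Hence $\|Y_2\|\lesssim\|G\|/\rho$ and $\rho_*-\rho\lesssim\tau\|G\|^2/\rho\lesssim1$. In particular, $Z=Y_2Y_1^{-1}$ exists and is $O(\|G\|/\rho)$.

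Let $D_*=C_b-\rho_*C_w$. The matrix $P_+$ maximizes $\operatorname{tr}(P'^TD_*P')$ over orthonormal $P'$, so its span is invariant under $D_*$. Thus
$$P_\perp^TD_*P+P_\perp^TD_*P_\perp Z=Z\,P^TD_*(P+P_\perp Z).$$
Here $P_\perp^TD_*P=G+O(\|G\|^2/\rho)$ and $P_\perp^TD_*P_\perp=-\rho E+O(1)$. The right side is $O(\|Z\|)$. Therefore $\rho EZ=G+O(\|G\|/\rho)$. □

*Proof of Theorem 1.* By compactness, it suffices to identify the limit of the rescaled step along arbitrary sequences $P_n\to P$ and $\tau_n\to\infty$, and to check that this limit is continuous in $P$.

*Between-class terms.* Fix two classes. As $\pi$ ranges over their couplings, the matrices $C_\pi=\mathbb E_\pi(X-X')(X-X')^T$ form a compact set. The squared distance between the projected classes is $\min_\pi\operatorname{tr}(P^TC_\pi P)$.

By Brenier's theorem, all minimizers induce the same law of $(s,s')$, under which each of $s,s'$ is a function of the other. Consequently
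$$C_\pi P=\mathbb EX(s-s')^T-\mathbb EX'(s-s')^T$$
is the same for all minimizers. By Danskin's theorem, the minimum is $C^1$ in $P$, with Euclidean gradient $2C_\pi P$.

Couplings of finite relative entropy are weakly dense, by block approximation [7]. So every weak limit point of the entropic plans at $(P_n,\tau_n)$ is a minimizer at $P$. We obtain
$$\operatorname{tr}B\to b(P),\qquad(I-P_nP_n^T)C_bP_n\to\tfrac12\nabla b(P).$$

*Continuity of $m$.* We show that $m_{P_n}\to m_P$ in $L^2(\mu_c)$. The vector measure $(X-m_P)\mu_c$ has an integrable density, and its image under $P^T$ is zero. Rotations act continuously on $L^1(\mathbb R^d)$, so its image under $P_n^T$ tends to zero in total variation. This says that $\mathbb E_c[X-m_P\mid P_n^TX]\to0$ in $L^1$. The convergence also holds in $L^2$, by uniform integrability of the squares.

Next, $m_P$ can be approximated in $L^2$ by $\varphi(P^TX)$ with $\varphi$ bounded and Lipschitz, and $\varphi(P_n^TX)\to\varphi(P^TX)$ in $L^2$. Hence $\mathbb E_c[m_P\mid P_n^TX]\to m_P$, which proves the claim. The same approximation and Lemma 2(b) give $\|(1-K_w)m_{P_n}\|\to0$.

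*Within-class terms.* By (4) and Lemma 2(b),
$$C_w\to2\Sigma(P),\qquad\tau_nC_wP_n\to\langle m,\psi\rangle=\mathbb E[m_P\Psi^T]P.$$
Both limits are continuous in $P$.

We now use the chain rule for entropy [2, Sections 10.1.2 and 10.4]. If a curve of laws has bounded Fisher information and solves the continuity equation with a velocity field $v$ bounded in $L^2$, then its entropy is absolutely continuous with derivative $\mathbb E[\psi^Tv]$. Along a smooth curve of projections the velocity field is $\dot P^Tm$. So $h$ is $C^1$, and $\nabla h=(I-PP^T)\langle m,\psi\rangle$.

*The step.* If $b(P)>0$, then $\rho/\tau_n\to b(P)/p$, and Lemma 3 applies by Lemma 2. It gives
$$\tau_n(P_n)_\perp Z\to(2\Sigma)^+\Big(\frac p{2b}\nabla b-\nabla h\Big)=\tfrac12\Sigma^+\nabla\Phi .$$
This is the asserted expansion.

Finally, $\Sigma^+\succeq I$ on the orthogonal complement of $P$. On the compact set $\{\Phi\ge\Phi(P_0)\}$, each step therefore increases $\Phi$ by at least $\|\nabla\Phi\|_F^2/(4\lambda)-o(1/\lambda)$. For large $\lambda$ this exceeds $\epsilon^2/(8\lambda)$ as long as $\|\nabla\Phi\|_F>\epsilon$. □

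## 7 Proof of Theorem 2. (Global Convergence of WDA-eig)

**Definitions.** Assume A1 and A2, and let $\tau\ge1$. Lemmas 4 and 5 hold for all $p\ge r$. Let $\Pi=I-VV^T$, $U=V^TP$ and $Q=\Pi P$, and suppose that $U$ has rank $r$. Define
$$\Omega=U^+U,\qquad N=(I-PP^T)V(U^+)^T,\qquad u=\psi-s.$$
The nonzero singular values of $N$ are the tangents of the nonzero canonical angles. Whitening gives $\langle u,s\rangle=0$ and $\langle u,u\rangle\preceq JI$.

Let $\gamma\in(0,1)$ solve $\tau(1-\gamma^2)=\gamma$. Then $\gamma\ge1/2$ and $1/(3\tau)\le1-\gamma\le1/(2\tau)$. Put $R_\bullet=(1+\gamma K_\bullet)^{-1}$, so that $\frac12\preceq R_b\preceq3\tau$ and $\frac12\preceq R_w\preceq1$.

The next lemma gives an exact formula for the residual of the eigenvalue problem.

**Lemma 4.** *We have*
$$m=Ps-Nu,\qquad u=\Omega u,\qquad C_\bullet=2I-2\langle m,K_\bullet m\rangle.\tag{5}$$
*For every real $\rho$,*
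$$(I-PP^T)(C_b-\rho C_w)P=N(M_b+\rho M_w),\tag{6}$$
*where $M_b$ and $M_w$ are the symmetric matrices*
$$M_b=\tfrac2\tau\langle u,(R_b-1)u\rangle=-2\langle u,(1-K_b)s\rangle,\qquad M_w=\tfrac2\tau\langle u,(1-R_w)u\rangle .$$
*They satisfy*
$$-\tfrac1\tau\langle u,u\rangle\preceq M_b\preceq6\langle u,u\rangle,\qquad\tfrac2{3\tau}\langle K_wu,K_wu\rangle\preceq M_w\preceq\tfrac1\tau\langle u,u\rangle .$$

*Proof.* Gaussian integration by parts gives $\mathbb E_c[\Pi X\varphi(s)]=Q\,\mathbb E_c\nabla\varphi$, so $\Pi m=Q\psi$. The vector $z=m-Ps$ thus satisfies $P^Tz=0$ and $\Pi z=Qu$. Using $P=VU+Q$ and $Q^TQ=I-U^TU$, we get $u=U^T(Uu-V^Tz)$. Hence $u=\Omega u$ and $V^Tz=Uu-(U^+)^Tu$. It follows that $z=Pu-V(U^+)^Tu$, and applying $I-PP^T$ gives $z=-Nu$. The last formula in (5) follows from (4) and whitening.

By Lemma 1, for either operator,
$$Ku=\big(\tau(1-K^2)-K\big)s=\frac\tau\gamma(1+\gamma K)(\gamma-K)s.$$
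Since $\gamma KR=1-R$, this gives
$$(\gamma-K_\bullet)s=\tau^{-1}(1-R_\bullet)u.\tag{7}$$
As $\langle u,s\rangle=0$, we obtain $\langle u,(1-K_\bullet)s\rangle=\tau^{-1}\langle u,(1-R_\bullet)u\rangle$. Substituting (5) into (4) proves (6). The inequalities follow from the bounds on $R_\bullet$ and from $1-R_w\succeq K_w^2/3$. □

**Lemma 5.** *Assume A3, and suppose that the $r$ singular values of $U$ are at least $\alpha\in(0,1]$.*

*(a) $\operatorname{tr}B\gtrsim\alpha^{2k}$.*

*(b) For every unit vector $e=\Omega e$, there are $c$ and $\|\xi\|\le1$ with $|\mathbb E_c[e^Tu\exp(i\xi^Ts)]|\gtrsim\alpha^k$.*

*(c) If $r=p=1$, there are $c,c'$ and $|\xi|\le1$ with $|\mathbb E_c[ue^{i\xi s}]-\mathbb E_{c'}[ue^{i\xi s}]|\gtrsim\alpha^k$.*

*Proof.* By A2 and integration by parts,
$$\mathbb E_c\exp(i\xi^Ts)=\exp(-\|\xi\|^2/2)\,\chi_c(U\xi),$$
$$\mathbb E_c[e^Tu\exp(i\xi^Ts)]=i\exp(-\|\xi\|^2/2)\,(\partial_{Ue}\chi_c)(U\xi).$$
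As $\xi$ ranges over the unit ball, $U\xi$ covers the ball of radius $\alpha$. Also $\|Ue\|\ge\alpha$.

On the ball of radius $\alpha$, a polynomial of degree at most $j$ has supremum $\gtrsim\alpha^j$ times the norm of its coefficients. The remainder of a Taylor expansion of degree $j$ is $O(\alpha^{j+1})$. Therefore A3 gives, uniformly in unit vectors $v$,
$$\max_{c,c'}\sup_{\|\omega\|\le\alpha}|\chi_c-\chi_{c'}|\gtrsim\alpha^k,\qquad\max_c\sup_{\|\omega\|\le\alpha}|\partial_v\chi_c|\gtrsim\alpha^{k-1}.$$
These bounds hold first for small $\alpha$, and then for all $\alpha\le1$ by monotonicity.

The first bound proves (a), since $s\mapsto\exp(i\xi^Ts)$ is 1-Lipschitz. The second proves (b). For (c), apply the same argument to the derivative of $\chi_c-\chi_{c'}$, noting that $\chi_c(0)=1$ for all $c$. □

For the rest of this section let $r=p=1$, assume A4, and choose signs so that $U=\alpha=\cos\theta>0$.

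**Lemma 6.** *For $\tau\ge\kappa$ and every $\alpha\in(0,1]$,*
$$\|u\|^2\lesssim\alpha^{2k},\qquad M_b\asymp\alpha^{2k},\qquad\alpha^{2k}/\tau\lesssim B-W\lesssim\alpha^{2k}.$$

*Proof. The bound on $u$.* Let $u_S=V^T\Psi-S$, which is a function of $(c,S)$. Then $u=\alpha\,\mathbb E[u_S\mid c,s]$, so we may assume that $\alpha$ is small. Fix a class. By A4 and integration by parts, $\mathbb E_c[u_SS^j]=0$ for $j\le k-2$.

Put $\nu=\alpha/\sqrt{1-\alpha^2}$. Then $s/\sqrt{1-\alpha^2}$ is $\nu S$ plus independent standard Gaussian noise. Given $S$, its density relative to $N(0,1)$ is
$$L_z(S)=e^{\nu zS-\nu^2S^2/2}=\sum_{j\ge0}\frac{\nu^jS^j}{j!}\mathrm{He}_j(z).$$
Consequently
$$\mathbb E_cu^2=\alpha^2\,\mathbb E_{z\sim N(0,1)}\frac{(\mathbb E_c[u_SL_z])^2}{\mathbb E_cL_z}.$$
Hypercontractivity gives $\|\mathrm{He}_j\|_{L^4}\le3^{j/2}\sqrt{j!}$. Cauchy–Schwarz and subgaussianity give $|\mathbb E_c[u_SS^j]|\le\kappa^{j+1}\sqrt{j!}$. For small $\nu$, the $L^4$ norm of $z\mapsto\mathbb E_c[u_SL_z]$ is therefore $O(\nu^{k-1})$. By Jensen's inequality, $1/\mathbb E_cL_z\le\exp(-\nu z\,\mathbb E_cS+\nu^2\mathbb E_cS^2/2)$, which is bounded in $L^2$. Cauchy–Schwarz now gives $\|u\|^2\lesssim\alpha^{2k}$.

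*The bound on $M_b$.* The upper bound follows from Lemma 4. If $\tau B\ge4J$, Lemmas 2(d) and 5(a) give
$$M_b=B-2\langle\psi,(1-K_b)s\rangle\ge B/2\gtrsim\alpha^{2k}.$$

Suppose instead that $\tau B<4J$, and take $c,c',\xi$ from Lemma 5(c). Let $F$ equal $\varphi(s)$ on $\ell=(c,c')$, equal $-\varphi(s)$ on $\ell=(c',c)$, and vanish otherwise. For one of the choices $\varphi=\cos\xi s$ and $\varphi=\sin\xi s$, we have $|\langle u,F\rangle|\gtrsim\alpha^k$. Moreover,
$$\langle F,(1+\gamma K_b)F\rangle=(1-\gamma)\|F\|^2+\frac\gamma2\,\mathbb E_b\big(F(\ell,s)+F(\ell',s')\big)^2\le\frac1{2\tau}+\frac B2\lesssim\frac1\tau .$$
By Cauchy–Schwarz,
$$\langle u,R_bu\rangle\ge\frac{\langle u,F\rangle^2}{\langle F,R_b^{-1}F\rangle}\gtrsim\tau\alpha^{2k}.$$
This dominates $\|u\|^2$ once $\tau$ exceeds a constant independent of $\alpha$. So $M_b\gtrsim\alpha^{2k}$ in this case too.

*The bound on $B-W$.* By (7), $P^TC_\bullet P=2(1-\gamma)-\frac2\tau\langle R_\bullet s,u\rangle$. Insert the identity $(1+\gamma^2)R=1+\gamma R(\gamma-K)$ and use (7) again to obtain
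$$P^TC_\bullet P=2(1-\gamma)+\frac{2\gamma}{\tau^2(1+\gamma^2)}\langle u,(R_\bullet^2-R_\bullet)u\rangle .$$
Now $-\frac14\preceq R_w^2-R_w\preceq0$ and $R_b-1\preceq R_b^2-R_b\preceq9\tau^2$. Thus $M_b/\tau\lesssim B-W\lesssim\|u\|^2$. □

*Proof of Theorem 2.* Let $\rho_*$ be the top generalized eigenvalue at $P$, and let $D=C_b-\rho_*C_w\preceq0$. Lemmas 2, 3 and 6 give
$$\alpha^{2k}\lesssim(B-W)/W\le\rho_*-1,\qquad\rho_*\lesssim\tau.\tag{8}$$
By (5), both $C_b$ and $C_w$ equal $2I$ on the orthogonal complement of $\operatorname{span}(P,V)$. Since $\rho_*>1$, the next iterate lies in $\operatorname{span}(P,V)$. This settles the case $\theta=0$.

For $\theta>0$, write $V=P\cos\theta+a\sin\theta$ with a unit vector $a\perp P$, so that $N=a\tan\theta$. By (6) and Lemmas 4 and 6,
$$g:=a^TDP=(M_b+\rho_*M_w)\tan\theta\asymp\alpha^{2k}\tan\theta .$$
On the plane, $D$ is singular and negative semidefinite, and its off-diagonal entry $g$ is positive. Its null vector, which is the next iterate, is therefore $P+a\tan\phi$ for some $0<\phi<\pi/2$. The two rows of the null vector equation read
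$$(\rho_*-1)W=B-W+g\tan\phi,\qquad\tan\phi=\frac g{-a^TDa}.\tag{9}$$
By (5), $|a^T(C_b-C_w)a|\le4\|u\|^2\tan^2\theta$. Hence
$$-a^TDa=(\rho_*-1)\,a^TC_wa+O(\alpha^{2k}\tan^2\theta),\qquad a^TC_wa\asymp1.\tag{10}$$

We first bound the step from below. If $\tan\phi\le\alpha$, then (9) gives $\rho_*-1\lesssim\tau\alpha^{2k}$. By (10),
$$\tan\phi\gtrsim\frac{\tan\theta}{\tau+\tan^2\theta}\ge\frac{\sin\theta\cos\theta}\tau .$$
If $\tan\phi>\alpha$, the final lower bound holds trivially.

We next rule out overshooting. If $\theta\le\pi/3$, Lemma 5(a) gives $\rho_*\ge B/W\gtrsim\tau$. For large $\tau$ we then have $-a^TDa\gtrsim\tau$ and $\tan\phi\lesssim\tau^{-1}\tan\theta$, so $\phi\le\theta$. If $\theta>\pi/3$ and $\phi>\theta$, the new angle is $\phi-\theta<\pi/6$.

In all cases, the new angle $\theta_+=|\theta-\phi|$ satisfies
$$\theta_+\le\theta-\delta\sin\theta\cos\theta,\qquad\delta=1/(\kappa\tau).\tag{11}$$
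The subtraction formula for the tangent now gives
$$\tan\theta_+\le\frac{1-\delta\cos^2\theta}{1+\delta\sin^2\theta}\tan\theta\le(1-\delta/2)\tan\theta .\qquad\square$$

## 8 Proof of Theorem 3. (Recovery by the Trace Ratio Iteration)

We prove a version that allows errors. Suppose that each step uses positive semidefinite matrices within distance $\eta\le\tau^{-3}$ of $C_b(P)$ and $C_w(P)$. Theorem 3 is the case $\eta=0$.

Put $\beta=\alpha^{2k}$, so that $\tau\beta^2$ is at least a large constant. Our Lyapunov function is
$$L(P)=-\tfrac12\log\det(UU^T)=-\log\det\cos\Theta(V,P).$$
It satisfies $\|\sin\Theta\|_F^2\le2L\le\|N\|_F^2$. Suppose that $L(P)\le\log(1/\alpha)$. Then the singular values of $U$ are at least $\alpha$, and $\|N\|\le1/\alpha$.

*Positivity.* Let $\rho=\operatorname{tr}B/\operatorname{tr}W$ and $M=M_b+\rho M_w$. By Lemmas 2(a) and 5(a), $\rho\gtrsim\tau\beta$. In particular, $\rho\beta$ is large.

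Let $e=\Omega e$ be a unit vector, and take $c$ and $\xi$ from Lemma 5(b). Let $F=\exp(i\xi^Ts)$ on class $c$ and $F=0$ otherwise. By Lemma 2(b),
$$\|K_we^Tu\|\ge|\langle e^Tu,K_wF\rangle|\ge|\langle e^Tu,F\rangle|-\sqrt{Jp/\tau}\gtrsim\alpha^k.$$
Lemma 4 then gives $e^TM_we\gtrsim\beta/\tau$ and $e^TM_be\ge-J/\tau$. Since $\rho\beta$ is large, $e^TMe\gtrsim\rho\beta/\tau$.

We also have $M=\Omega M\Omega$, $N=N\Omega$ and $\|M\|\lesssim1$. By (6), $G=P_\perp^TNM$. The quantity $q=\operatorname{tr}(NMN^T)$ therefore satisfies
$$q\gtrsim\frac{\rho\beta}\tau\|N\|_F^2\gtrsim\beta^2\|N\|_F^2,\qquad\|G\|^2\lesssim q.\tag{12}$$

*The step.* By Lemma 2, the perturbed matrices satisfy the hypotheses of Lemma 3. The perturbation changes $\rho$ by $O(\tau^2\eta)$, $G$ by $O(\tau\eta)$, and $E$ by $O(\eta)$. So the next iterate $P_+$ spans $P+\Xi$, where $\Xi\perp P$ and
$$\Xi=P_\perp(\rho E)^{-1}P_\perp^TNM+O\Big(\frac{\|G\|}{\rho^2}+\frac{\tau\eta}\rho\Big).\tag{13}$$
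In particular, $\|N^T\Xi\|\lesssim1/(\alpha\rho)$, which is at most $1/2$ when $\kappa$ is large.

*Descent.* Let $\tilde U=U+V^T\Xi$. Then $U_+U_+^T=\tilde U(I+\Xi^T\Xi)^{-1}\tilde U^T$. Moreover,
$$\det(\tilde U\tilde U^T)\ge\det(\tilde U\Omega\tilde U^T)=\det(UU^T)\det(\tilde UU^+)^2=\det(UU^T)\det(I+N^T\Xi)^2 .$$
Taking logarithms gives
$$L(P_+)\le L(P)-\operatorname{tr}(N^T\Xi)+O(\alpha^{-2}\|\Xi\|^2).$$
Since $E\preceq4I$ and $NMN^T\succeq0$, the main term of (13) contributes at least $q/(4\rho)$ to $\operatorname{tr}(N^T\Xi)$.

By (12), the error terms that do not involve $\eta$ are of order
$$\frac{\|N\|\|G\|}{\rho^2}+\frac{\|G\|^2}{\alpha^2\rho^2}\lesssim\frac1{\rho\beta}\cdot\frac q\rho .$$
They are absorbed by the main term because $\rho\beta$ is large. The terms that involve $\eta$ are $O(\tau\eta)$, because $\alpha\rho\ge1$ and $\tau\eta\le1$. Using (12) once more, we obtain
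$$L(P_+)\le\Big(1-\frac\beta{\kappa\tau}\Big)L(P)+O(\tau\eta).$$

The fixed point of this recursion is $O(\tau^2\eta/\beta)=O(\tau^{5/2}\eta)$, which is below $\log2$ for large $\tau$. Hence the condition $L\le\log(1/\alpha)$ is preserved, and
$$\|\sin\Theta(V,P_t)\|_F^2\le2L(P_t)\le2\log(1/\alpha)\Big(1-\frac\beta{\kappa\tau}\Big)^t+O(\tau^{5/2}\eta).\tag{14}$$

When $\eta=0$, the step lengths are $O(\|N\|)=O(\sqrt{L(P_t)}/\alpha)$. They are summable, so the subspaces converge. By (14), the limit contains $V$. □

## 9 Proof of Corollary 1. (Finite Samples)

Hats denote quantities computed from the sample. The following lemma combines a net argument, as in [18], with the shadow construction of [9].

**Lemma 7.** *Let $\lambda\ge1$, $0<\eta\le1$ and $n\ge\kappa d(\lambda/\eta^2)^{p+6}$. With probability at least $0.995$, we have $\|\hat C_\bullet(P)-C_\bullet(P)\|\le\eta$ for all $P$ and for $\bullet\in\{b,w\}$.*

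*Proof.* Let $w$ be the largest 2-Wasserstein distance between $\hat\mu_c$ and $\mu_c$, over all classes and all orthogonal projections to dimension $p+1$.

*Bounding $w$.* Let $\zeta\le1/2$ and $n\ge\kappa d\zeta^{-(p+6)}$. We claim that $w\lesssim\zeta$ with the stated probability.

Fix a class and a projection, and let $x$ be the projected vector. Choose $R\asymp\sqrt{\log(1/\zeta)}$ so that $\mathbb E\|x\|^21_{\|x\|>R}\le\zeta^2$. By Bernstein's inequality, the empirical version of this quantity is at most $2\zeta^2$, except with probability $e^{-n\zeta^4/\kappa}$.

Round points in the ball of radius $R$ to a $\zeta$-net, and round all other points to zero. The rounded laws have $n_0\lesssim(R/\zeta)^{p+1}$ atoms. By Hoeffding's inequality, they are within $\zeta^2/R^2$ in total variation, except with probability $2^{n_0}e^{-2n\zeta^4/R^4}$. Outside these two exceptional events, the Wasserstein distance is $O(\zeta)$.

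Now take a union bound over a $\zeta$-net of projections, of size $(\kappa/\zeta)^{d(p+1)}$. The empirical second moment matrices have norm $O(1)$ with high probability [24]. On that event the distance is $O(1)$-Lipschitz in the projection, which proves the claim.

*Stability of the plans.* Suppose that $\lambda w\le1$. Fix $P$, a unit vector $a$ and a pair of classes, possibly equal. Project onto a $(p+1)$-dimensional space containing $P$ and $a$. By (3), the projected plans $\pi$ and $\hat\pi$ solve (1) for the projected marginals.

Move the two coordinates of $\hat\pi$ independently along optimal couplings from the empirical to the population marginals. Call the result $\pi'$. By data processing, this does not increase the entropy term of (1). It changes the cost term by $O(\lambda w)$, and it changes the mean of $\varphi=(a^T(X-X'))^2$ by $O(w)$.

The same construction in the reverse direction shows that the optimal values differ by $O(\lambda w)$. So $\pi'$ is $O(\lambda w)$-suboptimal for the population problem. By (3), its suboptimality equals $\mathrm{KL}(\pi'|\pi)$.

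The variable $\varphi$ is subexponential under $\pi$. For small $x>0$, the Donsker–Varadhan inequality gives
$$|\mathbb E_{\pi'}\varphi-\mathbb E_\pi\varphi|\le\mathrm{KL}(\pi'|\pi)/x+O(x).$$
Taking $x\asymp\sqrt{\lambda w}$ yields $\|\hat C_\bullet-C_\bullet\|\lesssim\sqrt{\lambda w}$. It remains to choose $\zeta=\eta^2/(\kappa\lambda)$. □

*Proof of Corollary 1.* Let $Y$ be a $d\times r$ standard Gaussian matrix, and let $Y_j$ denote its first $j$ rows. Then $\det\cos^2\Theta(V,P_0)$ has the law of
$$\frac{\det(Y_p^TY_p)}{\det(Y^TY)}\ge\frac{\det(Y_r)^2}{\det(Y^TY)}.$$
Since $\mathbb E\det(Y^TY)\le d^r$, with probability $0.995$ we have $\det\cos\Theta(V,P_0)\ge\alpha_0:=d^{-r/2}/\kappa$.

For (b), apply Lemma 7 with $\eta=\epsilon^2\tau^{-3}$, and use (14) with $\alpha=\alpha_0$.

For (a), suppose that $\cos\theta\ge\alpha_0$, and let $D$ be as in the proof of Theorem 2. Its kernel is one-dimensional, and its other eigenvalues have modulus $\gtrsim\alpha_0^{2k}$. Off the plane, this is (8). On the plane, the modulus is at least $\max(2g,-a^TDa)$. We have $g\gtrsim\alpha_0^{2k}$ for $\theta\ge\pi/3$, and $-a^TDa\gtrsim\tau$ for $\theta\le\pi/3$.

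Since $C_w\succeq I/(4\tau)$, an error $\eta\le1/(8\tau)$ changes every Rayleigh quotient by $O(\tau^2\eta)$. The empirical maximizer $\hat v$ thus satisfies $-\hat v^TD\hat v\lesssim\tau^2\eta$. Its angle to the exact iterate is $O(\tau\sqrt\eta/\alpha_0^k)$.

Apply Lemma 7 with $\eta=\epsilon^2\alpha_0^{2k+2}/(\kappa\tau^4)$. When $\theta\ge\epsilon/2$, the angular error is at most half the decrease in (11), so $\tan\theta$ still contracts by a factor $1-\delta/4$. When $\theta<\epsilon/2$, the next angle is at most $\epsilon$. Hence $\theta_t\le\epsilon$ for all $t\ge\kappa\lambda\log(d/\epsilon)$. □

## 10 Proof of Theorem 4. (Instability of WDA-eig)

*The classes.* The density $\cos^2(\pi x/2)$ on $[-1,1]$ has Fisher information $\pi^2$ and variance $\frac13-\frac2{\pi^2}$. Their product is $j_0=\pi^2/3-2$. Let $\xi\in\mathbb R^2$ have independent coordinates that are rescaled copies of this law, with covariance $\Sigma_0=\operatorname{diag}(1/a,1)$. The number $a$ will be chosen large. The Fisher information matrix of $\xi$ is $j_0\Sigma_0^{-1}$.

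Let the signals of the two classes be
$$z+\epsilon\xi\qquad\text{and}\qquad z+\epsilon T\xi,\qquad T=\begin{pmatrix}2&1\\1&3\end{pmatrix}.$$
Here $z$ is independent of $\xi$. It is uniform on the four points given by the columns of $\pm\big(2I-\epsilon^2(\Sigma_0+T\Sigma_0T)\big)^{1/2}$, which makes the data white. For small $\epsilon$, each class consists of four disjoint clusters. Append $d-2$ standard Gaussian coordinates. Then A1 and A2 hold. So does A3, since the signals have compact support and different laws.

For small $\epsilon$, the optimal map between the signals is $z+\epsilon\xi\mapsto z+\epsilon T\xi$. To see this, use the dual potentials $x^T(I-T)x$ and $x'^T(I-T^{-1})x'$, where $x$ and $x'$ are offsets from the cluster centers. Within a cluster their sum is at most $\|x-x'\|^2$, with equality at $x'=Tx$. Across clusters their sum is $O(\epsilon^2)$, while the cost exceeds $1$.

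*Limits at $P=V$.* Put $H_\bullet=-2\langle\psi,(1-K_\bullet)s\rangle$. For couplings with fixed marginals, weak convergence implies convergence of $\mathbb E f(X)g(X')$ for all $f,g\in L^2$. As $\tau\to\infty$, the between-class plan of the signals tends to the optimal one, so
$$B\to B_\infty=\epsilon^2(T-I)\Sigma_0(T-I),\qquad H_b\to H_\infty=T+T^{-1}-2I.$$
By Lemma 2 and Lipschitz approximation of $\psi$, we also have $\tau W\to I$ and
$$-\tau H_w=\langle\psi,y\rangle\to\langle\psi,\psi\rangle=\frac{j_0}{2\epsilon^2}\big(\Sigma_0^{-1}+T^{-1}\Sigma_0^{-1}T^{-1}\big).$$
At $P=V$, the matrices are $C_b=\operatorname{diag}(B,2I)$ and $C_w=\operatorname{diag}(W,2I)$. For large $\tau$, two generalized eigenvalues have order $\tau$ and the others equal $1$. So $V$ is a fixed point with a positive gap.

*The iteration near $V$.* Fix such a $\tau$. Represent $P$ as the span of $V+\Delta$ with $\Delta=\Pi\Delta$, so that $Q=\Delta(I+\Delta^T\Delta)^{-1/2}$. The plans depend weakly continuously on $P$, by compactness, lower semicontinuity and uniqueness in (1).

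The next iterate spans $Y=V+\Delta_+$, where $C_bY=C_wY\Lambda$. Because of the gap, $Y$ and $\Lambda$ are continuous in $\Delta$ near $0$, and $\Lambda=W^{-1}B$ at $\Delta=0$.

By (5) and $\Pi m=Q\psi$,
$$\Pi C_\bullet=2\Pi-2QA_\bullet,\qquad A_\bullet=\langle\psi,K_\bullet m\rangle=P^T\mathbb E_\bullet[\Psi X'^T].$$
The matrices $A_\bullet$ are continuous in $P$, and $A_\bullet P=I+H_\bullet/2$. Applying $\Pi$ to the eigenvalue equation gives the exact relation
$$\Delta_+=\Delta\,\mathcal L(\Delta),\qquad\mathcal L(\Delta)=(I+\Delta^T\Delta)^{-1/2}(A_wY\Lambda-A_bY)(\Lambda-I)^{-1}.$$
The $2\times2$ matrix $\mathcal L$ is continuous in $\Delta$, and $\mathcal L(0)=I+\frac12(H_w\Lambda-H_b)(\Lambda-I)^{-1}$. Since $\Lambda/\tau\to B_\infty$ at $\Delta=0$,
$$2\tau\epsilon^2\big(I-\mathcal L(0)\big)\to\mathcal M:=\frac{j_0}2\big(\Sigma_0^{-1}+T^{-1}\Sigma_0^{-1}T^{-1}\big)+(I-T^{-1})\Sigma_0^{-1}(T-I)^{-1}.$$

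*An unstable eigenvalue.* Let $e_1=(1,0)^T$ and $f=T^{-1}e_1=(3,-1)^T/5$. Then $(I-T^{-1})e_1=e_1-f$ and $(T-I)^{-1}e_1=-e_1+5f$. The coefficient of $a$ in $\mathcal M$ is therefore
$$[e_1\ f]\left(\frac{j_0}2I+\begin{pmatrix}1\\-1\end{pmatrix}\begin{pmatrix}-1&5\end{pmatrix}\right)[e_1\ f]^T .$$
Its determinant is $\frac1{25}\cdot\frac{j_0}2\big(\frac{j_0}2-6\big)<0$. Fix $a$ so large that $\det\mathcal M<0$, and then fix $\epsilon$ small. The matrix $\mathcal M$ has real eigenvalues of opposite signs. For all large $\tau$, the matrix $\mathcal L(0)$ therefore has real eigenvalues $l_1>1>l_2>0$.

*Escape.* Write row vectors as $(x_1,x_2)$ in a basis of left eigenvectors of $\mathcal L(0)$. For $\Delta$ in a small bounded neighborhood of $0$, right multiplication by $\mathcal L(\Delta)$ preserves the cone $|x_1|\ge|x_2|$. On this cone it multiplies $|x_1|$ by at least $(1+l_1)/2>1$.

If $P_0\cap V=\{0\}$, then $\Delta_0$ has rank two. So there is $v\in\mathbb R^d$ such that $v^T\Delta_0$ is a nonzero vector in the cone. The vectors $v^T\Delta_t$ grow geometrically for as long as the iterates remain in the neighborhood. Hence the iterates must leave it. □
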